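# Distribution of the Reconstruction Errors of Principal Component Analysis for Non-Gaussian, Heterogeneous and Convoluted Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Legenkaia, Bourdieu and Monasson used the replica method to predict the mean squared errors of principal component analysis (PCA) on time series read through heterogeneous probes. Their calculation concerns a linearized Gaussian model with finitely many latent modes. We prove formulas for these errors for independent probes with arbitrary, unequal laws whose one-dimensional projections have more than four moments. Kernels may be non-Gaussian, probes may be nonlinear, and the number of latent modes may be proportional to the dimension. For every isolated principal component we obtain the errors with precision $N^{-1/2}$, prove that their fluctuations are jointly Gaussian, and determine the limiting law of each inferred loading. With Gaussian kernels we recover the replica equations and restore the term omitted from them. With other kernels, the errors are in general not determined by the kernel mean and covariance.

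## I. Introduction

Recordings of many channels over time are routinely summarized by PCA. The method returns modes, which say how much each channel takes part in a collective pattern, and a trajectory, which says how the patterns evolve. When the number $N$ of channels is comparable to the number $T$ of time steps, both outputs carry errors that persist at large size.

The reference setting for these errors is the spiked model
$$s_{i,t}=x_t\,e_i+z_{i,t}$$
with white noise $z$. The top eigenvalue leaves the bulk at a critical signal strength, and the overlaps with the signal are known [2–4]. They are also known when the noise covariance is a product of a channel factor and a time factor [5, 6].

Legenkaia, Bourdieu and Monasson [1] let each channel be filtered by its own random kernel, and let the trajectory vary between samples. The product structure is then lost. They computed the ground-state energy, the trajectory error $\epsilon$, the mode error $\rho$ and its local version $\rho_i$. Their result has three limitations.

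1. It rests on the replica method, and it omits the product of the kernel and sample fluctuations.
2. It requires Gaussian fluctuations, linear probes and a finite number $K$ of modes. Nonlinear probes and $K\propto N$ are proposed there as extensions.
3. It gives mean squared errors only. Deciding whether a channel belongs to a mode calls for the distribution of its inferred loading.

We remove these limitations for all principal components that separate from the rest of the spectrum.

The closest rigorous results are the following. Resolvent approximations for rows with unequal covariances are proved in [7, 8], and spectral edges and outliers of correlated Gaussian models are treated in [9]. For rows with a common covariance, [10] gives outliers and overlaps, and [11, 12] give anisotropic local laws. These works rely on Gaussianity or on concentration of the quadratic forms of a row, which a random kernel can destroy. Fluctuations of overlaps are known for noise with independent entries [13]. Limit laws of single loadings for heterogeneous rows are known when the signal dominates the noise [14].

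Our theorem needs no concentration of quadratic forms and holds at bounded signal-to-noise ratio. To our knowledge, neither the errors nor their distributions were known in this generality. Our moment condition is of the type under which Tikhomirov [15] bounded the norm error of a sample covariance matrix up to constants.

Section II defines the model and the errors. Section III states and proves the theorem. Section IV works out solvable cases and compares them with [1], and Section V concludes.

## II. Data model and errors

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\rm tr}$ for the operator and trace norms, and $\|\cdot\|_q$ for the $L^q$ norm. All objects may depend on $N$, except for constants such as $c,C,L,\kappa>0$. "With high probability" (w.h.p.) means with probability tending to one. Statements about deterministic vectors, matrices or indices hold along arbitrary sequences, and are therefore uniform.

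### A. Model definition

Probe $i$ records the time series
$$s_i=\Phi_i\Big(F_i*\sum_{k=1}^K\big(x^{(k)}+\delta x^{(k)}\big)e_i^{(k)}+z_i\Big)\in\mathbb R^T .\tag{1}$$
Here $x^{(k)}$ is a latent signal, $\delta x^{(k)}$ its sample-dependent variation, $e_i^{(k)}$ a loading, $F_i$ a convolution kernel and $z_i$ a noise. The transfer function $\Phi_i$ acts entrywise.

We condition on $\delta x$. The probes $\omega_i=(e_i,F_i,z_i,\Phi_i)$ are independent. Their laws may differ, and any of their parts may be deterministic. Let $\bar s_i$ be the series after smoothing and centering in time, a linear map of norm at most one, and put
$$y_i=\bar s_i/\sqrt{NT}.$$
The proofs do not use the form (1), but only the two conditions below.

**(A) Moments.** We have $1/L\le T/N\le L$ and $|x^{(k)}|^2\le LT$. For some $p>4$ and all $i$, $l$ and $a\in\mathbb R^T$,
$$\|\langle a,y_i\rangle\|_p\le L|a|/\sqrt N,\qquad \|e_i^{(l)}\|_p\le L .$$

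We set $q=p/2$ and, lowering $p$ if necessary, take $2<q\le4$.

For example, suppose that, conditionally on part of $\omega_i$, the function $\Phi_i$ is fixed, odd and 1-Lipschitz, and its argument is Gaussian. If the squared norm of the mean and the norm of the covariance are $O(T)$ in $L^q$, Gaussian concentration gives the bound on $y_i$. This allows noise variances of order $N$, as in [1]. It also allows any number of orthogonal signals with independent standard Gaussian loadings, read through kernels of any law with $\sum_\tau|F_{i,\tau}|$ bounded.

**(B) Background.** There is a deterministic subspace $V$ of dimension at most $L$, with orthogonal projector $\Pi$. There are vectors $\zeta_i(\omega_i)$ with $y_i-\zeta_i\in V$ that obey the same moment bound as $y_i$. For some $\sigma$-fields $\mathcal G_i\subset\sigma(\omega_i)$, the matrices $\Gamma_i=\mathbb E[\zeta_i\zeta_i^\top\mid\mathcal G_i]$ satisfy
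$$\operatorname{tr}\Gamma_i\le L,\qquad \|\zeta_i^\top A\zeta_i-\operatorname{tr}\Gamma_iA\|_q\le L\|A\|/\sqrt N$$
for every deterministic matrix $A$.

Condition (B) amounts to a choice of description. If $|y_i|^2\le L$, it holds for any $V$ of bounded dimension, with $\zeta_i=(I-\Pi)y_i$ and $\Gamma_i=\zeta_i\zeta_i^\top$. The norm bound costs nothing when the top eigenvalue of $\sum_i y_iy_i^\top$ is w.h.p. bounded: this eigenvalue is at least every $|y_i|^2$, so longer rows can be set to zero.

Coarser $\sigma$-fields give simpler equations. In particular, the two bounds in (B) hold if $\zeta_i$ is centered Gaussian given $\mathcal G_i$ and $\|\Gamma_i\|\le C/N$.

The singular value decomposition and (A) give
$$\|y_i^\top Ay_j\|_q\le L^2\|A\|_{\rm tr}/N,\qquad \big\||y_i|^2\big\|_q\le C .\tag{2}$$
Either vector may be replaced by a background vector.

### B. Observables

Let $Y$ have rows $y_i^\top$. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $u_1,u_2,\dots$ be the eigenvalues and unit eigenvectors of $S=Y^\top Y$. Up to normalization, the ground-state energy of [1] for $n$ vectors is $-\sum_{k\le n}\lambda_k$.

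The inferred modes are $v^{(k)}=\sqrt{N/\lambda_k}\,Yu_k$. Projecting the smoothed data on them gives the trajectories $N^{-1}\sum_iv_i^{(k)}\bar s_i=\sqrt{T\lambda_k}\,u_k$. With $\mathsf x_k=x^{(k)}/\sqrt T$, the overlaps and the trajectory error are
$$R^{(k,l)}=\frac1N\sum_iv_i^{(k)}e_i^{(l)},\qquad \epsilon^{(k,k')}=\big\langle\sqrt{\lambda_k}u_k-\mathsf x_k,\ \sqrt{\lambda_{k'}}u_{k'}-\mathsf x_{k'}\big\rangle .$$
For orthogonal latent modes of squared norm $N$, the mode error is $\rho=I-(R+R^\top)/2$. The local error $\rho_i^{(k,k')}$ is the mean of $\frac12(v_i^{(k)}-e_i^{(k)})(v_i^{(k')}-e_i^{(k')})$.

## III. Calculation of the reconstruction errors

### A. Self-consistent weights

For $H\succeq0$ with $\operatorname{tr}\Gamma_iH<1$ almost surely, put
$$\mathcal R(H)=\sum_i\mathbb E\frac{\Gamma_i}{1-\operatorname{tr}\Gamma_iH},\qquad b=\inf_{H\succ0}\big\|H^{-1}+\mathcal R(H)\big\| .$$
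The infimum is over those $H$ for which $\mathcal R(H)$ is defined and finite. This definition follows Lehner's variational formula [16]. The level $b$ depends only on the background, and the choice $H=I/(2L)$ shows that it is bounded.

For $\lambda>b$, the order parameters are defined by
$$H(\lambda)=\big(\lambda-\mathcal R(H(\lambda))\big)^{-1},\quad w_i(\lambda)=\frac1{1-\operatorname{tr}\Gamma_iH(\lambda)},\quad \Sigma(\lambda)=\sum_i\mathbb E\big[w_i(\lambda)y_iy_i^\top\big].\tag{3}$$
The weights $w_i$ remain random, as they do for elliptical data [17]. Second moments will be governed by
$$P=H(\lambda)\big(B+\mathcal S[P]\big)H(\lambda'),\qquad \mathcal S[P]=\sum_i\mathbb E\big[w_i(\lambda)w_i(\lambda')\operatorname{tr}(\Gamma_iP)\,\Gamma_i\big].\tag{4}$$

**Lemma 1.** *(a) Iterating the first equation of (3) from zero converges to a solution, which we take as $H(\lambda)$. It satisfies*
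$$\lambda^{-1}\preceq H(\lambda)\preceq(\lambda-b)^{-1},\qquad 1\le w_i(\lambda)\le\lambda/(\lambda-b).$$
*The functions $H,w_i,\Sigma$ are continuous and nonincreasing on $(b,\infty)$.*

*(b) For bounded $\lambda,\lambda'\ge b+\kappa$, Eq. (4) has a unique solution $P=\mathcal P_{\lambda\lambda'}[B]$. It is obtained by iteration, and $\|P\|+|\operatorname{tr}\Gamma_iP|\le C\|B\|$.*

*Proof.* (a) Choose $H_0$ with $\lambda_0=\|H_0^{-1}+\mathcal R(H_0)\|<\lambda$, and put $H_1=(H_0^{-1}+\lambda-\lambda_0)^{-1}$. Then
$$H_1^{-1}+\mathcal R(H_1)\preceq\lambda,\qquad H_1\preceq(\lambda-\lambda_0)^{-1},\qquad H_1\preceq(\lambda_0/\lambda)H_0 .$$
Since $\mathcal R$ is monotone, the iterates increase and stay below $H_1$. Letting $\lambda_0$ tend to $b$ gives the bounds. By induction, each iterate is nonincreasing and convex in $\lambda$ for the matrix order. So is the limit, which is therefore continuous.

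(b) Put $H=H(\lambda)$, $H_-=H(\lambda-\kappa/2)$ and $D=H_--H$. With $\mathcal S$ taken at $(\lambda,\lambda)$,
$$D\succeq H(H^{-1}-H_-^{-1})H\succeq H\big(\kappa/2+\mathcal S[D]\big)H .$$
Hence $c\preceq D\preceq C$ and $H\mathcal S[D]H\preceq(1-c)D$. Also $\operatorname{tr}\Gamma_iD\le1$.

Define $D'$ in the same way at $\lambda'$, and put $\|X\|_*=\|D^{-1/2}XD'^{-1/2}\|$. Cauchy–Schwarz gives
$$|\operatorname{tr}\Gamma_iX|\le\|X\|_*(\operatorname{tr}\Gamma_iD\ \operatorname{tr}\Gamma_iD')^{1/2}.$$
A second application, now with $\mathcal S$ at $(\lambda,\lambda')$, gives
$$|a^\top H(\lambda)\mathcal S[X]H(\lambda')f|\le(1-c)\|X\|_*(a^\top Da\ f^\top D'f)^{1/2}.$$
Thus the iteration of (4) is a contraction for $\|\cdot\|_*$. ∎

### B. Ground-state energy and observables

Write $\mathrm{eig}_k$ for the $k$-th largest eigenvalue, and define
$$\theta_k=\inf\{\lambda>b:\ \mathrm{eig}_k\Sigma(\lambda)\le\lambda\}.$$
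Lemma 1 gives $b\le\theta_k\le b+L^2$. Fix $\kappa>0$, and call $k$ *isolated* if $|\theta_k-\theta_j|\ge\kappa$ for all $j\ne k$. In that case $\theta_k\ge b+\kappa$, and $\theta_k$ is a simple eigenvalue of $\Sigma(\theta_k)$.

For isolated $k,k'$, define vectors $\phi_k$ and matrices $Q^{kk'}$ by
$$\Sigma(\theta_k)\phi_k=\theta_k\phi_k,\qquad Q^{kk'}=\mathcal P_{\theta_k\theta_{k'}}[J^{kk'}],\qquad |\phi_k|^2+\operatorname{tr}Q^{kk}=1,\tag{5}$$
where
$$J^{kk'}=\sum_i\mathbb E\big[w_i(\theta_k)w_i(\theta_{k'})\langle y_i,\phi_k\rangle\langle y_i,\phi_{k'}\rangle\,\Gamma_i\big].$$
The last condition in (5) fixes the length of $\phi_k$. The fourth-moment bounds and Lemma 1 give $\|Q^{kk'}\|\le C|\phi_k||\phi_{k'}|/N$, so $|\phi_k|\ge c$. We choose the sign of $u_k$ so that $\langle u_k,\phi_k\rangle\ge0$.

The block matrix $(J^{kk'})$ is positive semidefinite, and the iteration of (4) preserves this property. We may therefore take centered, jointly Gaussian vectors $\xi_k$, independent of the probes, with $\mathbb E\,\xi_k\xi_{k'}^\top=Q^{kk'}$. Define
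$$\mathsf v_i^{(k)}=\sqrt{N/\theta_k}\;w_i(\theta_k)\,\langle y_i,\phi_k+\xi_k\rangle .\tag{6}$$
We write $v_i$ and $\mathsf v_i$ for the vectors indexed by the isolated $k$. Finally, put
$$h_l(\lambda)=\frac1{\sqrt N}\sum_i\mathbb E\big[w_ie_i^{(l)}y_i\big],\qquad m_l(\lambda)=\frac1\lambda\Big(\frac1N\sum_i\mathbb E\big[w_i(e_i^{(l)})^2\big]+h_l^\top(\lambda-\Sigma)^{-1}h_l\Big),$$
with all functions evaluated at $\lambda$.

**Theorem.** *Assume (A) and (B). Let $k,k'$ range over isolated indices and $l$ over a fixed number of latent modes. Let the vector $a$ and the matrix $B$ be deterministic and bounded in norm.*

***(i) Errors.*** *Up to terms $O_P(N^{-1/2})$,*
$$\lambda_k=\theta_k,\qquad \langle a,u_k\rangle=\langle a,\phi_k\rangle,\qquad R^{(k,l)}=\langle h_l(\theta_k),\phi_k\rangle/\sqrt{\theta_k},\tag{7}$$
$$\epsilon^{(k,k')}=\theta_k\delta_{kk'}-\sqrt{\theta_k}\langle\phi_k,\mathsf x_{k'}\rangle-\sqrt{\theta_{k'}}\langle\phi_{k'},\mathsf x_k\rangle+\langle\mathsf x_k,\mathsf x_{k'}\rangle,\tag{8}$$
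$$u_k^\top Bu_{k'}=\phi_k^\top B\phi_{k'}+\operatorname{tr}(B^\top Q^{kk'}).\tag{9}$$

***(ii) Fluctuations.*** *Multiply the differences between the two sides in (7) and (8) by $\sqrt N$. Their joint law is at vanishing bounded-Lipschitz distance from a Gaussian law with bounded mean and covariance.*

***(iii) Law of the loadings.*** *For every set $\mathcal I$ of probes of fixed size, and every test function $\psi$ that is uniformly bounded and uniformly Lipschitz in the inferred loadings,*
$$\mathbb E\,\psi\big((\omega_i,v_i)_{i\in \mathcal I}\big)-\mathbb E\,\psi\big((\omega_i,\mathsf v_i)_{i\in \mathcal I}\big)\to0 .$$
*For such functions $\psi_i$ of one probe,*
$$\frac1N\sum_i\big[\psi_i(\omega_i,v_i)-\mathbb E\,\psi_i(\omega_i,\mathsf v_i)\big]\to0\quad\text{in probability}.$$
*After an event of vanishing probability is removed from the mean defining it,*
$$\rho_i^{(k,k')}=\tfrac12\mathbb E\big[(\mathsf v_i^{(k)}-e_i^{(k)})(\mathsf v_i^{(k')}-e_i^{(k')})\big]+o(1).$$

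***(iv) Other components.*** *For each fixed $j$ we have $\lambda_j\le\theta_j+o_P(1)$. If $\theta_j\ge b+\kappa$, then $\lambda_j=\theta_j+O_P(N^{-1/2})$. If instead $\lambda_j=b+o_P(1)$ and none of the $\theta$'s lies in $(b,b+\kappa)$, then for each fixed $\eta\in(0,\kappa/2)$,*
$$(R^{(j,l)})^2\le\eta\,\big(m_l(b+\eta)+C\big)+o_P(1),\tag{10}$$
*with $C$ independent of $\eta$.*

Equation (6) has a direct reading. The other probes supply a noisy trajectory $\phi_k+\xi_k$. Probe $i$ is projected on it, and its own influence on PCA multiplies the result by $w_i$. The loading is asymptotically Gaussian given $\omega_i$, but in general not unconditionally.

In (iv), the overlap vanishes if $m_l$ stays bounded as $\lambda\downarrow b$. By interlacing, the hypothesis $\lambda_j=b+o_P(1)$ holds when $\theta_j=b$ and, for every $\eta>0$, the matrix $\sum_i\zeta_i\zeta_i^\top$ has a diverging number of eigenvalues above $b-\eta$.

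### C. Adding the probes one at a time

We replace deterministic matrices by the random matrices $y_iy_i^\top$ one at a time, in such a way that the resolvent is almost a martingale. This combines the rank-one barrier method [18–20] with the method of characteristics [21].

A *weighted system* consists of vectors $y_i$ as in (A), weights $w_i(\omega_i)\in[1,C_0]$, and a deterministic symmetric matrix $Z$. Put
$$\Sigma_i=\mathbb E[w_iy_iy_i^\top],\qquad A_j=Z-\sum_{i\le j}y_iy_i^\top-\sum_{i>j}\Sigma_i,\qquad M=A_0^{-1}.$$
We require
$$0\prec M\preceq C_0,\qquad \|w_i^{-1}-1+y_i^\top My_i\|_q\le C_0N^{-1/2}.\tag{11}$$

Consider two systems with the same vectors, the second marked by primes. An *insertion* consists of a deterministic matrix $B$ and variables $\pi_i(\omega_i)$, with $\|B\|,|\pi_i|\le C_0$, such that
$$\|\pi_i-y_i^\top Py_i\|_q\le C_0N^{-1/2}.\tag{12}$$
Here
$$P=MW_0M',\qquad W_j=B+\sum_{i>j}\Omega_i,\qquad \Omega_i=\mathbb E[w_iw_i'\pi_iy_iy_i^\top].$$

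**Proposition 2.** *(a) Suppose a system, paired with itself, has an insertion with $B=I$ and $\pi_i\ge0$. Then w.h.p. $A_j\succ0$ for all $j$.*

*(b) Suppose two systems have an insertion, and w.h.p. $A_j,A_j'\succeq c$ for all $j$. Then, for deterministic unit vectors $a,f$,*
$$a^\top(A_N^{-1}-M)f=O_P(N^{-1/2}),\qquad a^\top(A_N^{-1}BA_N'^{-1}-P)f=O_P(N^{-1/2}).$$

*Proof.* Put $\tau=N^{-(1/2-1/q)/2}$. In case (a) take $\Lambda=\tau^{-(q-2)/12}$. In case (b) take a constant $\Lambda>\max(1,1/c)$. In both cases, for large $N$,
$$\tau\le\tau^{q/2-1}\le\Lambda^{-3},\qquad N\big(\Lambda^3/(\tau\sqrt N)\big)^q\to0 .\tag{13}$$
Let $\mathbb E_j$ denote integration over $\omega_j$.

**Step 1: the process.** Start from $G_0=M$, $G_0'=M'$ and $P_0=P$. At step $j$, stop if $\|G_{j-1}\|$ or $\|G_{j-1}'\|$ exceeds $\Lambda$. Otherwise write $y=y_j$ and put
$$\hat G=(G_{j-1}^{-1}+\Sigma_j)^{-1},\qquad \hat P=\hat GW_j\hat G',$$
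$$\delta=|w_j^{-1}-1+y^\top\hat Gy|+|w_j'^{-1}-1+y^\top\hat G'y|,\qquad \nu=|y^\top\hat Py-\pi_j| .$$
Primed objects are always defined in the same way as unprimed ones.

Let $\bar\delta$ and $\bar\nu$ be the $L^q$ norms of $\delta$ and $\nu$ with respect to $\omega_j$ alone. Stop if $\bar\delta+\bar\nu>\tau$. Both stopping rules depend only on earlier probes. After a stop, all three matrices are frozen.

If the step is performed, call the probe *good* when $\delta+\nu\le1/(2C_0)$. Put $t=(1-y^\top\hat Gy)^{-1}$ for a good probe and $t=0$ otherwise, so that $0\le t\le2C_0$. Set
$$G_j=\hat G+t\,\hat Gyy^\top\hat G,\qquad P_j=G_jW_jG_j' .$$
Then $G_j\succ0$. By Sherman–Morrison, $G_j=A_j^{-1}$ as long as there has been no stop and no bad probe.

**Step 2: one increment.** We have $\|\Sigma_j\|,\|\Omega_j\|\le C/N$ and
$$G_{j-1}=\hat G+\hat G\Sigma_j\hat G+\hat G\Sigma_jG_{j-1}\Sigma_j\hat G .\tag{14}$$
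Hence $\|\hat G-G_{j-1}\|+\|\hat P-P_{j-1}\|\le C\Lambda^3/N$. On a performed step,
$$G_j-G_{j-1}=\hat G(tyy^\top-\Sigma_j)\hat G+O(\Lambda^3/N^2),$$
$$\begin{aligned}P_j-P_{j-1}={}&\hat G(tyy^\top-\Sigma_j)\hat P+\hat P(t'yy^\top-\Sigma_j')\hat G'\\&+\hat G\big(tt'(y^\top\hat Py)yy^\top-\Omega_j\big)\hat G'+O(\Lambda^4/N^2).\end{aligned}$$

Put $\mu=\bar\delta+\Lambda^{-3}\bar\nu$, with $\mu=0$ where this is undefined. On a performed step $\mu\le\Lambda^{-3}$, and the probe is bad with conditional probability at most $C(\bar\delta+\bar\nu)^q$. Separating good and bad probes and using (13), we get
$$\big(\mathbb E_j|t-w_j|^2\big)^{1/2}\le C\mu,\qquad \big(\mathbb E_j|tt'y^\top\hat Py-w_jw_j'\pi_j|^2\big)^{1/2}\le C\Lambda^3\mu .\tag{15}$$

Fix unit vectors $a,f$ and put
$$\chi=1+|a^\top(P_{j-1}-P)a|+|f^\top(P_{j-1}-P)f| .$$
The squared norms of $\hat Ga$, $\hat Gf$, $\hat G'a$ and $\hat G'f$ are at most $C\chi$. In case (a) this follows from $W_j\succeq I$, which gives $\hat G^2\preceq\hat P$. In case (b) it holds because $\Lambda$ is constant. Also $\|\hat G\|\|\hat P\|$ and $\|\hat G'\|\|\hat P\|$ are at most $C\Lambda^3$.

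Let $X_j$ be the increment of $a^\top G_jf$, of $a^\top G_j'f$, or of $\Lambda^{-3}a^\top P_jf$. Condition (A), Cauchy–Schwarz and (15) give
$$(\mathbb E_j|X_j|^q)^{1/q}\le C\chi/N,\qquad |\mathbb E_jX_j|\le C(\chi\mu+N^{-1/2})/N .\tag{16}$$

**Step 3: summation.** For a random matrix $D$, let $[D]$ be the supremum of $\|a^\top Df\|_q$ over deterministic unit vectors. If $D$ is independent of $\omega_j$, conditioning on $\omega_j$ gives
$$\|y_j^\top Dy_j\|_q\le C[D].\tag{17}$$
Define
$$d_j=\max_{i\le j}\big([G_i-M]+[G_i'-M']+\Lambda^{-3}[P_i-P]\big).$$
By (11), (12) and (17), $\|\mu\|_q\le C(N^{-1/2}+d_{j-1})$. Since $\|\chi-1\|_q\le2\Lambda^3d_{j-1}$, the same bound holds for $\chi\mu$ restricted to performed steps.

Burkholder's inequality [22] bounds the squared $L^q$ norm of a martingale by $C$ times the sum of the squared $L^q$ norms of its increments. With (16), it yields
$$d_j\le CN^{-1/2}(1+\Lambda^3d_{j-1})+\frac CN\sum_{i<j}d_i .$$
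Since $d_{j-1}\le d_j$ and $\Lambda^3N^{-1/2}\to0$, the term containing $\Lambda$ can be absorbed on the left. Gronwall's inequality then gives $d_N\le CN^{-1/2}$.

Consequently $\|\delta+\nu\|_q\le C\Lambda^3N^{-1/2}$, the variables being zero where undefined. By Markov's inequality, a union bound and (13), w.h.p. there is no bad probe and no stop by the second rule. In case (b), the hypothesis then excludes a stop by the first rule. This proves (b).

**Step 4: the norm in case (a).** Fix an integer $m$ with $\Lambda^m\ge N^2$. Put $g=\hat Gy$, and expand $\operatorname{tr}(\hat G+tgg^\top)^m$. A term with $n\ge2$ factors $gg^\top$ has the form
$$t^n\prod_{s=1}^ng^\top\hat G^{m_s}g,\qquad \sum_sm_s=m-n .$$
By Hölder's inequality for the spectral measure of $g$, it is at most $t^n|g|^{2n-2}\,y^\top\hat G^{m-n+2}y$. For a good probe, $|g|^2\le y^\top\hat Py\le C$. The conditional mean of the term is thus at most $C(T+\operatorname{tr}\hat G^m)/N$.

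The terms with one factor sum to $mt\,y^\top\hat G^{m+1}y$. By (2) and (15), their conditional mean differs from $m\operatorname{tr}(\hat G^{m+1}\Sigma_j)$ by at most $C\mu\Lambda\operatorname{tr}\hat G^m/N$, and $\mu\Lambda\le1$.

Convexity of the trace power and (14) give
$$\operatorname{tr}\hat G^m+m\operatorname{tr}(\hat G^{m+1}\Sigma_j)\le\operatorname{tr}G_{j-1}^m .$$
Therefore
$$\mathbb E_j\big[T+\operatorname{tr}G_j^m\big]\le(1+C/N)\big(T+\operatorname{tr}G_{j-1}^m\big),$$
and $\mathbb E\operatorname{tr}G_N^m\le CN$. A stop by the first rule forces $\operatorname{tr}G_N^m\ge N^2$, so it has probability $O(1/N)$. This proves (a). ∎

### D. Gaussian fluctuations

We use the martingale decomposition applied in [23] to matrices with independent entries. In place of an explicit computation of the conditional variance, we prove that it concentrates.

**Lemma 3.** *For $s$ in a fixed finite set, let $y_{i,s}(\omega_i)$ obey the moment bound in (A) and $|y_{i,s}|\le C$. Let $S_s=Z_s+\sum_iy_{i,s}y_{i,s}^\top$, with $Z_s$ deterministic and symmetric. Let $a_s,f_s$ be bounded deterministic vectors. Let $\varphi_s$ be real smooth functions whose supports and derivatives of each order are bounded uniformly in $N$. Then the vector*
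$$X_s=\sqrt N\big(a_s^\top\varphi_s(S_s)f_s-\mathbb E\,a_s^\top\varphi_s(S_s)f_s\big)$$
*has bounded covariance. Its bounded-Lipschitz distance to the centered Gaussian vector with that covariance tends to zero.*

*Proof.* For any prescribed $n$, the Helffer–Sjöstrand formula [24] writes
$$\varphi(x)=\int_{\mathbb C}\frac{\mathsf m(z)}{z-x}\,d^2z,$$
where $\mathsf m$ has bounded support, $\mathsf m(\bar z)=\overline{\mathsf m(z)}$ and $|\mathsf m(z)|\le C_n|\operatorname{Im}z|^n$. Below, $C_z$ is bounded by fixed powers of the inverse imaginary parts of the spectral parameters involved. All bounds can therefore be integrated against $\mathsf m$. Products $\langle\cdot,\cdot\rangle$ and covariances are extended bilinearly.

Drop the index $s$. Let $G=(z-S)^{-1}$, and let $G^j$ be the resolvent without probe $j$. Then
$$G-G^j=t_jG^jy_jy_j^\top G^j,\qquad t_j=\frac1{1-y_j^\top G^jy_j}=1+y_j^\top Gy_j,\qquad |t_j|\le C_z .\tag{18}$$

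*A variance bound.* Let $\mathcal Q$ be a deterministic multilinear form of norm at most one, in at most four vectors. Evaluate it at vectors of the form $Ga$, each resolvent being built from a subfamily of $2N$ independent probes. We claim that
$$\mathbb E|\mathcal Q-\mathbb E\mathcal Q|^2\le C_z/N .\tag{19}$$

Delete probe $j$ and expand by (18). A term with one changed argument is a bounded multiple of $\langle y_j,x\rangle\langle y_j,x'\rangle$, with $x,x'$ bounded and independent of $\omega_j$. A term with several changed arguments also contains two such factors, and its other factors are bounded. So $\mathcal Q$ changes by at most $C_z/N$ in $L^2$. The Efron–Stein inequality bounds the variance by the sum of the squares of these changes, which proves (19).

*The martingale.* Let $\mathbb E_{\le j}$ and $\mathbb E_{<j}$ condition on the indicated probes. By (18),
$$a^\top(G-\mathbb EG)f=\sum_j(\mathbb E_{\le j}-\mathbb E_{<j})\big[t_j\langle y_j,G^ja\rangle\langle y_j,G^jf\rangle\big].\tag{20}$$
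Each summand has $L^q$ norm at most $C_z/N$. This bounds the covariance of $X$.

Put $\bar t_j=\mathbb E[t_j\mid\omega_j]$. Given $\omega_j$, the bound (19) applies to $y_j^\top G^jy_j$. Comparing two independent copies of the other probes gives $\|t_j-\bar t_j\|_2\le C_zN^{-1/2}$. By boundedness of $t_j$ and Hölder's inequality, replacing $t_j$ by $\bar t_j$ changes a summand of (20) by at most $C_zN^{-1-(1/2-1/q)}$ in $L^2$. The changes are orthogonal, so they alter $X$ by $o(1)$ in $L^2$.

After this replacement, consider the $j$-th summands for two choices of $(s,z)$, the second marked by primes. Their conditional covariance is
$$N^{-2}\,\mathbb E_{<j}\mathcal Q_j\big(G^ja,\,G^jf,\,G'^ja',\,G'^jf'\big).$$
Here $G'^j$ uses independent copies of the probes after $j$, and
$$\mathcal Q_j(x_1,\dots,x_4)=N^2\operatorname{Cov}\big(\bar t_j\langle y_j,x_1\rangle\langle y_j,x_2\rangle,\ \bar t_j'\langle y_j',x_3\rangle\langle y_j',x_4\rangle\big).$$
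This form is deterministic and has norm at most $C_z$.

By (19), the total conditional variance of the martingale approximating any linear combination of the $X_s$ is within $O_P(N^{-1/2})$ of its mean. The $q$-th moments of its increments sum to $O(N^{1-q/2})=o(1)$. The martingale central limit theorem [22] gives a centered Gaussian limit under this Lyapunov condition whenever the conditional variance converges in probability to a constant. Applying it along subsequences on which $\operatorname{Cov}X$ converges proves the lemma. ∎

### E. Proof of the theorem

**Step 1: a shifted resolvent.** Work with $\lambda$ in a large bounded interval starting at $b+\kappa/4$. Since $w_i$ is $\mathcal G_i$-measurable, $\mathcal R(H)=\sum_i\mathbb E[w_i\zeta_i\zeta_i^\top]$. Thus $\Sigma-\mathcal R(H)$ is bounded, and its compression to $V^\perp$ is zero. Also $\lambda-\mathcal R(H)\succeq\kappa/4$. For a large constant $\ell$, it follows that
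$$M(\lambda)=\big(\lambda+\ell\Pi-\Sigma(\lambda)\big)^{-1}$$
satisfies $c\preceq M\preceq C$, and that $M-H$ has bounded rank and norm.

Take $Z=\lambda+\ell\Pi$ and the weights $w_i(\lambda)$. Since $y_i-\zeta_i\in V$, Eq. (2) gives $\|y_i^\top My_i-\zeta_i^\top H\zeta_i\|_q\le C/N$. Together with (B), this proves (11).

For two parameters take $\pi_i=\operatorname{tr}\Gamma_i\mathcal P_{\lambda\lambda'}[B]$. By (4), the matrix $P$ of (12) differs from $\mathcal P_{\lambda\lambda'}[B]$ by a matrix of bounded rank and norm. So (12) follows in the same way. For $\lambda=\lambda'$ and $B=I$, iteration of (4) gives $\pi_i\ge0$.

Apply Proposition 2(a) at $b+\kappa/4$. The weights are nonincreasing, so w.h.p. $A_j(\lambda)\succeq\kappa/4$ for all $j$ and all $\lambda\ge b+\kappa/2$. In particular
$$G(\lambda)=(\lambda+\ell\Pi-S)^{-1}$$
and its derivatives are bounded there, and $\max_i|y_i|\le C$. For deterministic $\lambda,\lambda'\ge b+\kappa/2$, Proposition 2(b) gives, up to $O_P(N^{-1/2})$,
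$$a^\top G(\lambda)f=a^\top M(\lambda)f,\qquad a^\top G(\lambda)BG(\lambda')f=a^\top M(\lambda)\Big(B+\sum_i\Omega_i\Big)M(\lambda')f .\tag{21}$$

To treat the latent loadings, append to $y_i$ a coordinate $\beta_i=e_i^{(l)}/\sqrt N$, labelled $0$, and add this direction to $V$. The background and the weights do not change. Take $\ell$ large enough for these enlarged systems too, and denote their matrices by $\tilde G,\tilde M$. With $\hat h=Y^\top\beta$, Schur's formula gives
$$\tilde G_{0f}/\tilde G_{00}=\hat h^\top Gf,\qquad \tilde G_{00}^{-1}=\lambda+\ell-|\beta|^2-\hat h^\top G\hat h,\tag{22}$$
where $\tilde G_{0f}=\sum_{t=1}^T\tilde G_{0t}f_t$. Apply Schur's formula also to $\tilde M$, and use (21) and $\tilde M_{00}\ge c$. Up to $O_P(N^{-1/2})$,
$$\hat h^\top Gf=h_l^\top Mf,\qquad |\beta|^2+\hat h^\top G\hat h=\sum_i\mathbb E[w_i\beta_i^2]+h_l^\top Mh_l .\tag{23}$$
Moreover $|\hat h|\le C$ w.h.p.

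**Step 2: eigenvalues.** We use the finite-rank reduction of [4]. On $V$, put
$$\hat{\mathcal K}(\lambda)=\ell\Pi G(\lambda)\Pi,\qquad \mathcal K(\lambda)=\ell\Pi M(\lambda)\Pi .$$
By Sylvester's law of inertia, $S$ has as many eigenvalues above $\lambda$ as $\hat{\mathcal K}(\lambda)$ has above $1$, and as many equal to $\lambda$ as $\hat{\mathcal K}(\lambda)$ has equal to $1$. The same relation holds between $\Sigma(\lambda)$ and $\mathcal K(\lambda)$.

Since $\Sigma$ is nonincreasing,
$$\mathcal K(\lambda)-\mathcal K(\lambda')\succeq c(\lambda'-\lambda)\qquad(\lambda<\lambda').\tag{24}$$
By (21), $\|\hat{\mathcal K}-\mathcal K\|=O_P(N^{-1/2})$ at each deterministic point. Suppose $\theta_j\ge b+\kappa$. Evaluate at $\theta_j\pm t_NN^{-1/2}$, where $t_N\to\infty$ arbitrarily slowly. This gives $\lambda_j=\theta_j+O_P(N^{-1/2})$.

For general $j$, evaluating at $\theta_j+\kappa$ gives $\lambda_j\le\theta_j+\kappa$ w.h.p. This argument works for every $\kappa>0$, so $\lambda_j\le\theta_j+o_P(1)$.

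**Step 3: eigenvectors.** Let $k$ be isolated, and put $f_k=\ell\Pi\phi_k$. Then
$$\phi_k=M(\theta_k)f_k,\qquad u_k=\ell\,G(\lambda_k)\Pi u_k .\tag{25}$$
So $|f_k|\ge c$, and $|\Pi u_k|\ge c$ w.h.p.

By (24) and isolation, $1$ is a simple eigenvalue of $\mathcal K(\theta_k)$, at distance at least $c$ from the others. Its eigenvector is $f_k$. The vector $\Pi u_k$ is fixed by $\hat{\mathcal K}(\lambda_k)=\mathcal K(\theta_k)+O_P(N^{-1/2})$. Hence $\ell\Pi u_k=\gamma f_k+O_P(N^{-1/2})$ for a scalar $\gamma$.

The map $\mathcal P_{\lambda\lambda'}$ is self-adjoint for the Frobenius product, because $\mathcal S$ and $X\mapsto H(\lambda)XH(\lambda')$ are. So (21) gives, up to $O_P(N^{-1/2})$,
$$\begin{aligned}f_k^\top G(\theta_k)BG(\theta_{k'})f_{k'}&=\phi_k^\top B\phi_{k'}+\operatorname{tr}\big(J^{kk'}\mathcal P_{\theta_k\theta_{k'}}[B]\big)\\&=\phi_k^\top B\phi_{k'}+\operatorname{tr}(B^\top Q^{kk'}).\end{aligned}$$
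For $k=k'$ and $B=I$, the right side is $1$. The condition $|u_k|=1$ and our sign convention now force $\gamma=1+O_P(N^{-1/2})$. Thus
$$|u_k-G(\theta_k)f_k|=O_P(N^{-1/2}).\tag{26}$$
Since $R^{(k,l)}=\hat h^\top u_k/\sqrt{\lambda_k}$, Eqs. (21), (23) and (26) prove (i).

**Step 4: fluctuations.** Choose $\varphi_k$ as in Lemma 3, equal to $(\theta_k-x)^{-1}$ on $[-\ell,b+\kappa/4]$. Set to zero the rows whose norm exceeds a large constant. W.h.p. this changes no row, and $G(\theta_k)=\varphi_k(S-\ell\Pi)$. The same holds for $\tilde G$.

Call a random variable *regular* if it equals
$$c_0+N^{-1/2}\sum_sc_sX_s+o_P(N^{-1/2}),$$
with bounded deterministic coefficients and $X_s$ as in Lemma 3. Bilinear forms of powers of $G(\theta_k)$ and $\tilde G(\theta_k)$ are regular. By Taylor's formula, a function of regular variables is regular if it is bounded in $C^2$ near their centers.

First-order perturbation of the simple eigenvalue $1$ gives
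$$f_k^\top\big(G(\lambda_k)-M(\theta_k)\big)f_k=O_P(1/N).$$
Expand in $\lambda_k$ and use $f_k^\top G(\theta_k)^2f_k=1+O_P(N^{-1/2})$. We obtain
$$\lambda_k-\theta_k=f_k^\top\big(G(\theta_k)-M(\theta_k)\big)f_k+O_P(1/N).$$
So $\lambda_k$ is regular. Expanding again, bilinear forms of $G(\lambda_k)$, $G(\lambda_k)^2$ and $\tilde G(\lambda_k)$ are regular.

The vector $\Pi u_k$ is an eigenvector of $\hat{\mathcal K}(\lambda_k)$ for a separated eigenvalue, normalized by $|\ell G(\lambda_k)\Pi u_k|=1$. Its coordinates in $V$ are therefore regular. By (22) and (25), every left side in (7) and (8) is regular. Lemma 3 gives joint asymptotic normality, and (i) bounds the mean. This proves (ii).

**Step 5: loadings.** Let $G_k^{\mathcal I}$ be the matrix $\varphi_k(S-\ell\Pi)$ computed from the truncated rows outside $\mathcal I$. It is bounded and independent of the probes in $\mathcal I$. W.h.p. it equals the resolvent $G^{\mathcal I}(\theta_k)$ with those probes deleted.

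The identity (18) holds for these real resolvents, with a factor that is bounded w.h.p. Thus one deletion changes $G(\theta_k)a$ by $O_P(N^{-1/2})$ in norm, for each deterministic unit $a$. By (21) and boundedness, $[G_k^{\{i\}}-M(\theta_k)]\to0$. By (11) and (17), the factor $t_i$ in (18) is $w_i(\theta_k)+o_P(1)$. This holds at $\theta_k$, and hence also at $\lambda_k$.

Equation (25) now gives
$$\langle y_i,u_k\rangle=\big(w_i(\theta_k)+o_P(1)\big)\,\ell\,y_i^\top G^{\{i\}}(\lambda_k)\Pi u_k .$$
Expand $G^{\{i\}}(\lambda_k)$ in powers of $\theta_k-\lambda_k$. By independence, $\mathbb E|\Pi(G_k^{\{i\}})^ny_i|\le C^nN^{-1/2}$ for all $n\ge1$. We may therefore replace $\lambda_k$ by $\theta_k$, and $\ell\Pi u_k$ by $f_k$, at a cost $o_P(N^{-1/2})$.

By (18), deleting a further probe changes $y_i^\top G_k^{\{i\}}f_k$ by $O_P(1/N)$. With $g_k=G_k^{\mathcal I}f_k$, we conclude that
$$v_i^{(k)}=\sqrt{N/\theta_k}\;w_i(\theta_k)\langle y_i,g_k\rangle+o_P(1),\qquad i\in \mathcal I.\tag{27}$$

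The vectors $g_k$ are bounded, and $|g_k-u_k|=o_P(1)$. Take expectations in (7) and (9), and then suprema over $a$ and $B$. This gives
$$|\mathbb Eg_k-\phi_k|\to0,\qquad \|\operatorname{Cov}(g_k,g_{k'})-Q^{kk'}\|_{\rm tr}\to0 .\tag{28}$$

Condition on the probes in $\mathcal I$, whose rows are w.h.p. bounded. By Lemma 3, the variables $\sqrt N\langle y_i,g_k\rangle$ are asymptotically jointly Gaussian. By (A), (2) and (28), their conditional means and covariances are, up to $o_P(1)$,
$$\sqrt N\langle y_i,\phi_k\rangle\qquad\text{and}\qquad N\,y_i^\top Q^{kk'}y_j .$$
With (27), this is the first assertion of (iii).

For $i\ne j$ the last covariance is $O_P(N^{-1/2})$, because $\|Q^{kk'}\|\le C/N$. Hence the covariance of $\psi_i(\omega_i,v_i)$ and $\psi_j(\omega_j,v_j)$ tends to zero uniformly. Chebyshev's inequality gives the second assertion.

Finally, the main term of (27), $\mathsf v_i$ and $e_i^{(k)}$ are bounded in $L^p$. Restrict to an event of probability tending to one on which the remainder in (27) tends to zero uniformly. Uniform integrability then gives the formula for $\rho_i$.

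**Step 6: the bound (10).** Put $\lambda=b+\eta$, and use Steps 1 and 2 with $\eta$ in place of $\kappa$. By (24), $I-\mathcal K(\lambda)$ has a bounded inverse on $V$. Woodbury's identity reads
$$(\lambda-S)^{-1}=G+\ell\,G\Pi(I-\hat{\mathcal K})^{-1}\Pi G,$$
and similarly for $(\lambda-\Sigma)^{-1}$. With (21) and (23), it gives
$$\beta^\top(\lambda-YY^\top)^{-1}\beta=\frac{|\beta|^2+\hat h^\top(\lambda-S)^{-1}\hat h}{\lambda}=m_l(\lambda)+o_P(1).$$
In the spectral decomposition of the left side, component $j$ contributes $(R^{(j,l)})^2/(\eta+o_P(1))$. By Step 2, negative terms come only from eigenvalues above $b+\kappa-o_P(1)$. W.h.p. their sum is at least $-3|\beta|^2/\kappa$, and $|\beta|^2\le L^2+o_P(1)$. This proves (10) and completes the proof. ∎

### F. Range of validity

Very rare configurations of a probe can raise $b$ without affecting typical data. They can be discarded, and then the theorem reaches down to the actual top of the background spectrum.

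**Lemma 4.** *Suppose that $\sum_i\zeta_i\zeta_i^\top\preceq\lambda_0$ w.h.p., for a constant $\lambda_0$, and fix $\kappa>0$. One can set $y_i=\zeta_i=0$ on events in $\sigma(\omega_i)$, whose union has vanishing probability, so that the choice $\Gamma_i=\zeta_i\zeta_i^\top$ gives $b\le\lambda_0+2\kappa$ for large $N$.*

*Proof.* First discard the rows with $|\zeta_i|^2>\lambda_0$. Put $\lambda=\lambda_0+\kappa$ and $z=\lambda+\mathrm i\eta$, with $\eta$ small and fixed. Use the notation of (18) for the background matrix. Let $H_0$ be the mean of $G(\lambda)$ conditioned on the event in the hypothesis. Then $H_0\succeq1/\lambda$ and
$$\|\mathbb EG(z)-H_0\|\le\eta/\kappa^2+o(1).$$

Burkholder's inequality in (20), together with (18), gives $[G^i(z)-\mathbb EG(z)]\le C_zN^{-1/2}$. Since $q>2$, Eq. (17) and a union bound show that w.h.p.
$$\max_i|\zeta_i^\top(G^i(z)-H_0)\zeta_i|\le C\eta,$$
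with $C$ independent of $\eta$. On the event in the hypothesis, (18) gives $1-\zeta_i^\top G^i(\lambda)\zeta_i\ge\kappa/\lambda$. So w.h.p. every row satisfies $1-\zeta_i^\top H_0\zeta_i\ge\kappa/(2\lambda)$. Discard the other rows.

Put $w_i=(1-\zeta_i^\top H_0\zeta_i)^{-1}$ on retained rows and $w_i=0$ otherwise. Then $\|t_i-w_i\|_2\le C\eta+o(1)$. Also $\|G^i(z)\|$ is at most $1/\eta$, and w.h.p. at most $1/\kappa$. Taking expectations in $I=zG-\sum_it_i\zeta_i\zeta_i^\top G^i$ and using the fourth-moment bound yields
$$(\lambda-\mathcal R(H_0))H_0=I+O(\eta)+o(1).$$
Hence $b\le\lambda+O(\eta)+o(1)$. ∎

## IV. Application to solvable cases

Put $\alpha=T/N$. As in [1], the noise variance of probe $i$ is written $N\sigma_i^2$.

### A. In the absence of measurement convolution

Take one mode with $\sum_ie_i^2=N$, linear probes, homogeneous Gaussian noise and no smoothing. Let $s$ be the temporal variance of $x+\delta x$. Let $V$ be spanned by this signal and the constant vector. Then $\Gamma_i=\sigma^2I/T$ and $b=\sigma^2(1+\alpha^{-1/2})^2$.

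For $s>\sigma^2/\sqrt\alpha$, Eqs. (3)–(7) give $H(\theta_1)=I/(s+\sigma^2)$ and
$$\theta_1=\frac{(s+\sigma^2)(s+\sigma^2/\alpha)}s,\qquad |\phi_1|^2=\frac{s^2-\sigma^4/\alpha}{s(s+\sigma^2)},\qquad R^2=\frac{s^2-\sigma^4/\alpha}{s(s+\sigma^2/\alpha)} .$$
The last expression is the closed formula of [1] in rescaled variables.

This example also shows that $p>4$ cannot be replaced by $p=4$. Take $\alpha=16$, $\sigma=1$ and $s=1/2$, so that $b=25/16$ and $\theta_1=27/16$. Let $\sqrt T\zeta_i$ be a vector of four-wise independent uniform signs, drawn from a sample space of $O(T^2)$ points [25]. Conditions (A) and (B) hold with $p=4$ and the same $\Gamma_i$. With probability bounded away from zero, two background rows coincide. In that case $\lambda_1\ge2-o_P(1)$, contrary to (7).

### B. Gaussian convolution kernels

Now take the model of [1], with finite $K$ and bounded deterministic loadings. Let $\mathsf X$ be the $T\times K$ matrix whose columns are the smoothed, centered series $F*(x^{(k)}+\delta x^{(k)})/\sqrt T$, where $F$ is the mean kernel. Let $V$ be spanned by these columns and the constant vector. The background is Gaussian, with
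$$\Gamma_i=\frac1T\Big(\bar\sigma_i^2\mathsf Z+\sum_{k,l}e_i^{(k)}e_i^{(l)}\mathcal X^{(k,l)}\Big).$$
Here $\bar\sigma_i^2\mathsf Z$ is the rescaled covariance of the smoothed noise, and $\mathcal X$ is the smoothed kernel-fluctuation tensor of [1]. We assume that both are bounded in norm.

The tensor $\mathcal X$ must be computed from $x+\delta x$ rather than from $x$. This replacement is the exact effect of the product $\delta F\,\delta x$ omitted in [1].

The weights are now deterministic. With $\mathsf A=N^{-1}\sum_iw_ie_ie_i^\top$ and $\mathsf B=\mathsf X^\top H\mathsf X$, the outliers and overlaps are given by
$$\det\big(I-\mathsf A(\theta_k)\mathsf B(\theta_k)\big)=0,\qquad R^{(k,\cdot)}=\mathsf A(\theta_k)\mathsf X^\top\phi_k/\sqrt{\theta_k}.$$

To compare with the replica calculation, take $K=1$ and set, in the notation of [1],
$$\hat U=2\alpha\lambda,\qquad W=\frac{\sum_i\bar\sigma_i^2w_i}{2\lambda T},\qquad v=\frac{\sum_ie_i^2w_i}{2\lambda T}.$$
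The matrix called $H$ there is then $\lambda H(\lambda)$. Stationarity of the replica energy in $M,q,\hat M,\hat q$ gives the first two equations of (3).

For $K=1$ we also find $\lambda m_1=\mathsf A/(1-\mathsf A\mathsf B)$. If $|\mathsf X|\ge c$ and $\mathsf A\mathsf B\le1-c$ on $(b,\infty)$, then $m_1$ is bounded. Part (iv) gives $\rho\to1$ whenever $\lambda_1=b+o_P(1)$. This is the no-recovery phase of [1].

### C. Non-Gaussian kernels and an extensive number of modes

The mean and covariance of the kernels do not determine the errors. Take $K=1$, $e_i=\pm1$, no measurement noise, and $\operatorname{tr}\mathcal X\ge cT$. Multiply each Gaussian kernel fluctuation by an independent factor, equal to $\varpi^{-1/2}$ with probability $\varpi$ and to zero otherwise. The kernel covariance, and hence the replica prediction, does not depend on $\varpi$. For a strong signal it predicts $R$ close to one.

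However, $\lambda_1\ge\max_i|y_i|^2\ge c/\varpi-o_P(1)$. The unperturbed rows form a matrix of bounded norm, so $v^{(1)}/\sqrt N$ has norm $O(\sqrt\varpi)$ on them. On the other rows, $e/\sqrt N$ has norm $\sqrt\varpi+o_P(1)$. Therefore $|R|\le C\sqrt\varpi+o_P(1)$, which is arbitrarily small.

The general equations can nevertheless be explicit. Take linear probes, periodic convolution, no smoothing, and white Gaussian noise with bounded $\sigma_i$. The kernels may have any law with $\sum_\tau|F_{i,\tau}|$ bounded. Let finitely many strong signals be trigonometric polynomials, as in the tests of [1], and let $V$ be the span of their frequencies.

Add a weak mode for each remaining nonconstant vector of the real Fourier basis, so that $K\propto N$. Give it a bounded variance $a_\nu$ depending on its frequency $\nu$, and independent standard Gaussian loadings. Set $a_\nu=0$ at the frequencies of $V$.

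Let $\mathcal G_i$ be generated by $F_i$ and the strong loadings. Then $\Gamma_i$ and $H$ are circulant, with eigenvalues $\gamma_{i\nu}$ and $H_\nu$. We have $\gamma_{i0}=0$, and (3) becomes
$$\gamma_{i\nu}=\frac{a_\nu|\hat F_{i\nu}|^2}N+\frac{\sigma_i^2}T\quad(\nu\ne0),\qquad \frac1{w_i}=1-\sum_\nu\gamma_{i\nu}H_\nu,\qquad \frac1{H_\nu}=\lambda-\sum_i\mathbb E[w_i\gamma_{i\nu}].$$
The $\theta_k$ above $b$ are the points where the fixed-size matrix
$$H(\lambda)\sum_i\mathbb E\big[w_i(\lambda)(y_i-\zeta_i)(y_i-\zeta_i)^\top\big]\Big|_V$$
has eigenvalue one. These equations describe how the number of detached components depends on the noise, the duration, the weak modes and the full kernel law.

## V. Conclusion

The errors of every isolated principal component are determined by one weight per probe, Eq. (3), and one linear equation, Eq. (4). This gives a rigorous form of the calculation of [1], and extends it to non-Gaussian kernels, nonlinear probes and an extensive number of latent modes. Equation (6) also replaces the mean squared error of a loading by its limiting distribution.

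Several questions remain. We have not computed in closed form the mean and covariance of the Gaussian law in part (ii). The number of components treated as outliers is bounded, even when $K\propto N$, and our extensive examples use random loadings. The no-recovery bound assumes that the eigenvalue converges to $b$, and the critical window around the transition is not covered. Estimating the order parameters from a single recording is a further open problem.
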